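# The Price of Continuity in Approximation by Functions of Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\sigma_\ell(f)$ be the uniform distance from $f\in C([0,1]^N)$ to the functions of at most $\ell$ coordinates. We ask how closely this error can be matched by an approximation that uses at most $k$ coordinates, $1\le\ell\le k<N$, and depends continuously on $f$. Let $K(\ell,k)$ be the infimum of the factors $B$ for which some such method has error at most $B\sigma_\ell(f)$ for every $f$. We prove that $K(\ell,k)$ is always an integer and that it is comparable, with absolute constants, to $\ln(k-\ell+2)/\ln((k+1)/\ell)$. We also show that $K(\ell,\ell)=\ell+1$ and that $K(\ell,2\ell)\sim\log_2\ell$ as $\ell\to\infty$. For large $N$, the number of variables needed to bring the factor down to an integer $j\ge2$ is $\ell^{j/(j-1)}$, up to a factor 6. Our upper bounds come from maps whose Lipschitz constants do not depend on $N$. They persist, increased by 4 and with an interpolation error added, when only $C^\ell(L+1)^\ell\ln N$ values of $f$ on a grid of spacing $1/L$ are used.

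**Keywords** Variable selection · Stable nonlinear approximation · Near-best approximation · Intersecting families

**Mathematics Subject Classification** 41A46 · 41A63 · 54C65

## 1 Introduction

A function of very many variables can often be approximated well by a function of a few of them. DeVore, Petrova and Wojtaszczyk [6] showed how to exploit this when the important variables are unknown. Let $\Omega:=[0,1]^N$, and suppose that $f\in C(\Omega)$ is within $\epsilon$ of $g(x_{j_1},\dots,x_{j_\ell})$ in the uniform norm $\|\cdot\|$. Their Theorem 4.5 recovers $f$ from point values by a function of $\ell$ variables. The error is at most a discretization error for $g$ plus $(C_0+1)(28\ell+1)\epsilon$, where $C_0$ bounds the norm of the discretization operator.

Such an algorithm has to decide which variables to keep, and the decision makes it jump. For example, let $f_t=(1-t)x_1+tx_2$. With piecewise linear interpolation, Algorithm 2 of [6] returns a coordinate function for every $t$. It returns $x_1$ at $t=0$ and $x_2$ at $t=1$. This is undesirable when the data are inexact or when $f$ depends on parameters. The present paper asks what it costs to remove the jumps.

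Let $\Sigma_\ell$ be the set of functions in $C(\Omega)$ that depend on at most $\ell$ coordinates, and let $\sigma_\ell(f):=\operatorname{dist}(f,\Sigma_\ell)$. Throughout, $1\le\ell\le k<N$. We denote by $K=K(\ell,k)$ the infimum of all $B$ for which there is a continuous map $R:C(\Omega)\to\Sigma_k$ with
$$\|f-Rf\|\le B\,\sigma_\ell(f),\qquad f\in C(\Omega).\tag{1.1}$$
All our estimates for $K$ hold for every $N>k$, so we omit $N$ from the notation.

Experience with sparse approximation suggests that doubling the number of variables should make $K$ bounded. For affine $f$, soft thresholding of the coefficients gives the factor $(k+1)/(k+1-\ell)$, which is less than 2 when $k=2\ell$. For general $f$ this expectation is false. We prove that $K$ is always an integer, that $K(\ell,\ell)=\ell+1$, and that
$$\frac{\Psi}{10}\le K\le5\Psi,\qquad\text{where}\quad\Psi:=\frac{\ln(k-\ell+2)}{\ln((k+1)/\ell)}.\tag{1.2}$$
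Moreover $K/\Psi\to1$ when both $k-\ell$ and $\Psi$ tend to infinity. Thus $K(\ell,2\ell)\sim\log_2\ell$.

The simplest consequence concerns powers of $\ell$. For each fixed $\gamma>1$ and all sufficiently large $\ell$,
$$K(\ell,\lfloor\ell^\gamma\rfloor)=\Big\lceil\frac{\gamma}{\gamma-1}\Big\rceil.\tag{1.3}$$
So the factors $2,3,4,\dots$ require about $\ell^2,\ell^{3/2},\ell^{4/3},\dots$ variables.

Section 2 collects some elementary facts. Section 3 treats $k=\ell$, where both bounds have short proofs. Section 4 constructs Lipschitz methods for general $k$, first from full knowledge of $f$ and then from point values. For $k=\ell$ the sampling algorithm has the factor $\ell+5$, which is within 4 of the best possible for continuous algorithms. That section also reduces lower bounds to the existence of certain continuously varying intersecting families, and shows that the logarithm does not appear in $L_2$. Section 5 constructs these families and proves the main result, Theorem 5.5.

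The sampling problem of [6] was studied further by Wojtaszczyk [13], who reduced the number of nonadaptive queries, and by Foucart [9], who considered other model classes. Continuity as a requirement in nonlinear approximation goes back to [4]. Continuous thresholding of wavelet expansions appears in [5], and Lipschitz stability is studied in [3]. Continuous near-best approximation from nonconvex sets has its own literature, see [2, 10]. We know of no earlier estimates for $K$.

We borrow several tools. The upper bound combines the familiar stabilizing effect of a quadratic penalty with the greedy rounding of fractional covers [12]. The families in Lemma 5.1 extend the triangular intersecting families of [7]. The use of highly connected complexes together with a Sperner-type lemma follows [1], and we quote a connectivity theorem of Barmak [8].

We do not try to minimize the number of samples or the cost of computation.

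## 2 Elementary Facts

Let $\mathcal S$ be the family of subsets of $\{1,\dots,N\}$ with at most $\ell$ elements. For a set $W$ of indices, put
$$\omega_W(f):=\tfrac12\max\{|f(x)-f(x')|:\ x=x'\text{ on }W\}.$$
Let $P_Wf(x)$ be the average of the maximum and the minimum of $f$ over the points that agree with $x$ on $W$. Then $P_Wf$ is a best approximation to $f$ by continuous functions of the variables in $W$, and its error is $\omega_W(f)$. Hence $\sigma_\ell(f)=\min_{S\in\mathcal S}\omega_S(f)$. Both $P_W$ and $\omega_W$ are 1-Lipschitz in $f$.

We have
$$S_1\cap\dots\cap S_j\subset W\quad\Longrightarrow\quad\omega_W(f)\le\sum_{i=1}^j\omega_{S_i}(f).\tag{2.1}$$
Indeed, let $x=x'$ on $W$. Put $z^0:=x$, and let $z^i$ agree with $x$ on $S_1\cap\dots\cap S_i$ and with $x'$ elsewhere. Then $z^j=x'$, and $z^{i-1}=z^i$ on $S_i$.

To switch variables on gradually, we use weights $a\in[0,1]^N$. Define
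$$W(a):=\{i:a_i=1\},\qquad W_t(a):=\{i:a_i>t\},\qquad P_af:=\int_0^1P_{W_t(a)}f\,dt.$$

**Lemma 2.1** *The function $P_af$ depends only on the variables with $a_i>0$, and $\|f-P_af\|\le\omega_{W(a)}(f)$. Moreover,*
$$\|P_af-P_{a'}f'\|\le\|f-f'\|+\big(\omega_{W(a)}(f)+\omega_{W(a')}(f')\big)\,|a-a'|_1.\tag{2.2}$$

*Proof* The first two statements follow from $W(a)\subset W_t(a)\subset\operatorname{supp}a$ for $0<t<1$. If $W_t(a)=W_t(a')$, the two integrands differ by at most $\|f-f'\|$. The remaining $t$ have measure at most $|a-a'|_1$, and for these we compare the integrands with $f$ and $f'$. □

A map satisfying (1.1) is automatically continuous at each point of $\Sigma_\ell$.

We write $\chi_E$ for the indicator vector of $E$, and $x_S$ for $x$ with its coordinates outside $S$ set to zero. Let $\operatorname{osc}_iF$ be the largest change of $F$ when only $x_i$ is varied. It is continuous in $F$, and
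$$|F(\chi_E)-F(0)|\le\sum_{i\in E}\operatorname{osc}_iF.\tag{2.3}$$

Let $\Delta_n$ be the simplex of probability vectors in $\mathbb R^n$. We use the lemma of Knaster, Kuratowski and Mazurkiewicz [11] in the following form.

**KKM Lemma** *Let $E_1,\dots,E_n\subset\Delta_n$ be closed. If each $p\in\Delta_n$ belongs to some $E_i$ with $p_i>0$, then the sets $E_i$ have a common point.*

## 3 The Case of Exactly $\ell$ Variables

When $k=\ell$, we weight each variable by the cost of doing without it. Fix $\delta>0$. If $\sigma:=\sigma_\ell(f)>0$, let
$$b_i:=\min\{\omega_S(f):S\in\mathcal S,\ i\notin S\},\qquad a_i:=\min\Big\{1,\frac{b_i-\sigma}{\delta\sigma}\Big\},$$
and put $Rf:=P_af$. If $\sigma=0$, put $Rf:=f$.

**Theorem 3.1** *For $N>\ell$, we have $K(\ell,\ell)=\ell+1$.*

*Proof* Let $\sigma>0$ and choose $S\in\mathcal S$ with $\omega_S(f)=\sigma$. Then $a$ vanishes outside $S$, so $Rf\in\Sigma_\ell$. Each $i\in S\setminus W(a)$ is missed by some $S'\in\mathcal S$ with $\omega_{S'}(f)<(1+\delta)\sigma$. By (2.1),
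$$\|f-Rf\|\le(1+\ell+\ell\delta)\sigma.$$
The map $R$ is continuous by (2.2), so $K\le\ell+1$.

Conversely, suppose that a continuous $R:C(\Omega)\to\Sigma_\ell$ satisfies (1.1) with $c:=B/(\ell+1)<1$. For $p\in\Delta_{\ell+1}$, let $f_p:=\sum_ip_i(2x_i-1)$. Dropping the smallest term shows that $\sigma_\ell(f_p)\le1/(\ell+1)$, so $\|f_p-Rf_p\|\le c$.

The function $f_p$ increases by 2 from $0$ to $\chi_{\operatorname{supp}p}$. By (2.3), some $i$ with $p_i>0$ satisfies
$$\operatorname{osc}_iRf_p\ge\frac{2-2c}{\ell+1}.$$
The KKM Lemma gives a $p$ for which this holds for all $\ell+1$ indices. This contradicts $Rf_p\in\Sigma_\ell$. □

## 4 The General Case of $k$ Variables

Put
$$n:=k+1,\qquad d:=n-\ell,\qquad\theta:=\ell/n.$$
Let $M$ be the number of iterations of $r\mapsto\lfloor\theta r\rfloor$ that lead from $\ell$ to 0. Clearly $1\le M\le\ell$.

Let $\mathcal M$ be the simplex of probability vectors $\mu=(\mu_S)_{S\in\mathcal S}$. We think of $\mu$ as the law of a random set, which contains $i$ with probability $q_i(\mu):=\sum_{S\ni i}\mu_S$. Note that
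$$\sum_iq_i(\mu)^2\le\sum_iq_i(\mu)\le\ell.$$

### 4.1 A Lipschitz Method

The idea is to spread probability over the nearly optimal sets $S$ and to keep the variables whose probability exceeds $\theta$. The next lemma does this in a way that is stable independently of $N$.

**Lemma 4.1** *Let $0<\delta\le1$ and $\Lambda:=10n^6/\delta$. To each nonnegative vector $e=(e_S)_{S\in\mathcal S}$, with minimum $\sigma$, one can assign $a\in[0,1]^N$ so that the following hold.*

(i) *At most $k$ entries of $a$ are nonzero.*

(ii) *For each $I\in\mathcal S$ there are $S_1,\dots,S_M\in\mathcal S$ with $e_{S_i}\le(1+2\delta)\sigma$ and $I\cap S_1\cap\dots\cap S_M\subset W(a)$.*

(iii) *If $a'$ is assigned to $e'$, then $\sigma|a-a'|_1\le\Lambda\max_S|e_S-e'_S|$.*

*Proof* On $\mathcal M$, define
$$\Phi(\mu):=\sum_S\mu_Se_S+\frac{\delta\sigma}{\ell}\sum_iq_i(\mu)^2,\qquad s_i:=\min_{q_i(\mu)\le\theta}\Phi(\mu)-\min_{\mathcal M}\Phi.$$
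The constraint can be met because $\emptyset\in\mathcal S$. Let $\eta:=1/(n\ell)$ and $\zeta:=\delta\eta^2/\ell$. If $\sigma>0$, put
$$a_i:=\min\{1,s_i/(\zeta\sigma)\}.$$
If $\sigma=0$, put $a:=\chi_S$ for some $S$ with $e_S=0$. In that case (i) and (ii) are clear.

Suppose that $\sigma>0$. Let $\mu^*$ minimize $\Phi$, and let $q^*:=q(\mu^*)$. If $q_i^*\le\theta$, then $s_i=0$. Since $\sum_iq^*_i\le n\theta$, fewer than $n$ indices have $q_i^*>\theta$. This proves (i).

The partial derivative $\partial\Phi/\partial\mu_S$ lies in $[e_S,e_S+2\delta\sigma]$. At $\mu^*$ it takes its smallest value at every $S\in\operatorname{supp}\mu^*$. Hence these sets satisfy $e_S\le(1+2\delta)\sigma$. Expanding the quadratic $\Phi$ at its minimizer also gives
$$\Phi(\mu)-\Phi(\mu^*)\ge\frac{\delta\sigma}{\ell}\sum_i(q_i(\mu)-q_i^*)^2.$$
Therefore $q_i^*\ge\theta+\eta$ implies $a_i=1$.

Now let $E$ be disjoint from $W(a)$, with $\#E=r$ and $1\le r\le\ell$. Since $\theta r$ is a multiple of $1/n$,
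$$\sum_S\mu_S^*\,\#(E\cap S)=\sum_{i\in E}q_i^*<\theta r+\frac1n\le\lfloor\theta r\rfloor+1.$$
So some $S\in\operatorname{supp}\mu^*$ has $\#(E\cap S)\le\lfloor\theta r\rfloor$. Starting from $E=I\setminus W(a)$, we reach the empty set in at most $M$ such steps. This proves (ii).

For (iii), let $\rho:=\max_S|e_S-e_S'|$. Then $|\sigma-\sigma'|\le\rho$ and $|\Phi-\Phi'|\le2\rho$, so $|s_i-s_i'|\le4\rho$. The identity $\sigma a_i=\min\{\sigma,s_i/\zeta\}$ holds also when $\sigma=0$. Thus
$$\sigma|a_i-a_i'|\le|\sigma a_i-\sigma'a_i'|+|\sigma-\sigma'|\le5\rho/\zeta.$$
At most $2k$ indices contribute, and $10k/\zeta\le\Lambda$. □

Given $f$, we apply the lemma to $e_S:=\omega_S(f)$ and put $Rf:=P_af$.

**Theorem 4.2** *The map $R:C(\Omega)\to\Sigma_k$ satisfies*
$$\|f-Rf\|\le(M+1+2M\delta)\,\sigma_\ell(f),$$
*and its Lipschitz constant is at most $1+2(3M+1)\Lambda$. In particular, $K\le M+1$.*

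*Proof* Apply (ii) with a set $I$ for which $\omega_I(f)=\sigma_\ell(f)$. By (2.1),
$$\omega_{W(a)}(f)\le(M+1+2M\delta)\sigma_\ell(f).$$
Both estimates now follow from Lemma 2.1 and (iii). □

### 4.2 Recovery from Point Values

Let $h=1/L$, and let $A_h$ be piecewise multilinear interpolation on the grid of spacing $h$.

By perfect hashing (see [6, Sect. 5]), there are at most $\lceil4\ell e^{2\ell}\ln N\rceil$ partitions of $\{1,\dots,N\}$ into $2\ell$ sets such that any $2\ell$ indices are separated by one of them. If $N<2\ell$, the partition into singletons suffices. For each partition, we take the grid points that are constant on each of its sets and nonzero on at most $\ell$ of them. The resulting set $\mathcal Q$ has at most $C^\ell(L+1)^\ell\ln N$ points, with $C$ absolute.

Let $V_S$ be the space of grid functions that depend only on the variables in $S$, and let $V:=\bigcup_{S\in\mathcal S}V_S$. Put
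$$e(u):=\max_{P\in\mathcal Q}|f(P)-u(P)|,\qquad\kappa:=M+4.$$

**Sampling Algorithm**

(i) Evaluate $f$ on $\mathcal Q$, and compute $e_S:=\min_{u\in V_S}e(u)$ for $S\in\mathcal S$.

(ii) Obtain $a$ from Lemma 4.1 with $\delta=1/(2M)$.

(iii) For grid points $x$ and $0<t<1$, put
$$H_t(x):=\sup\{u(x')-\kappa e(u):\ u\in V,\ x'\text{ a grid point},\ x'=x\text{ on }W_t(a)\}.$$

(iv) Return $\hat f:=A_h\int_0^1H_t\,dt$.

**Theorem 4.3** *The output $\hat f$ belongs to $\Sigma_k$. It is a Lipschitz function of the samples, in the uniform norms, with a constant independent of $N$ and $L$. If $f$ is within $\epsilon$ of $g(x_{j_1},\dots,x_{j_\ell})$, where $g$ is continuous and the indices are distinct, then*
$$\|f-\hat f\|\le\|g-A_hg\|+(M+5)\epsilon.$$

*Proof* Let $u\in V_S$, $v\in V_T$ and $E:=e(u)+e(v)$. A grid point $z$ with at most $\ell$ nonzero coordinates agrees on $S\cup T$ with a point of $\mathcal Q$. For such $z$, therefore,
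$$|u(z)-v(z)|\le e(u)+e(v).\tag{4.1}$$

Let $x,x'$ be grid points that agree on $W(a)$, and let $I:=S\cap T$. Applying (4.1) at $x_S$ and at $x'_T$ gives
$$u(x)\le v(x_I)+E,\qquad v(x')\ge u(x'_I)-E.$$

Take $S_1,\dots,S_M$ from Lemma 4.1(ii), and choose $w_i\in V_{S_i}$ with $e(w_i)=e_{S_i}$. As in the proof of (2.1), there are grid points $x_I=z^0,\dots,z^M=x'_I$, all supported in $I$, with $w_i(z^{i-1})=w_i(z^i)$. We use (4.1) at these points to pass from $v$ through $w_1,\dots,w_M$ to $u$. This yields
$$v(x_I)-u(x_I')\le E+2\sum_{i=1}^Me(w_i)\le E+2(M+1)\sigma\le(M+2)E.$$
Altogether, $u(x)-v(x')\le\kappa(e(u)+e(v))$. It follows that $H_t$ is finite and that
$$|H_t-u|\le\kappa e(u),\qquad u\in V.\tag{4.2}$$

Each $H_t$ depends only on the variables in $\operatorname{supp}a$, so $\hat f\in\Sigma_k$. The restriction $u$ of $g(x_{j_1},\dots,x_{j_\ell})$ to the grid has $e(u)\le\epsilon$. Since $A_h$ has norm one, (4.2) gives the error bound.

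Finally, let the samples change by at most $\rho$, and mark the new quantities with primes. If $W_t(a)=W_t(a')$, then $|H_t-H_t'|\le\kappa\rho$. For every $t$, (4.2) with $e(u)=\sigma$ gives $|H_t-H'_t|\le\kappa(2\sigma+\rho)$. By Lemma 4.1(iii), the output changes by at most $\kappa(1+2\Lambda)\rho$. □

### 4.3 Reduction to a Problem about Sets

The methods above discard variables only by means of (2.1). We now show that nothing else is available to a continuous method.

For an integer $j\ge1$, a *$j$-selector* is a continuous map $a:\mathcal M\to[0,1]^N$ such that, for every $\mu$:

- $a(\mu)$ has at most $k$ nonzero entries;
- $W(a(\mu))$ contains the intersection of $j$ sets from $\operatorname{supp}\mu$.

Here and below, the $j$ sets need not be distinct.

We encode $\mu$ by a function. Give $S\in\mathcal S$ the cost $c_S:=(\max_T\mu_T)/\mu_S\in[1,\infty]$. For a set $E$ of indices, let $c(E)$ be the least total cost of a subfamily of $\mathcal S$ such that each element of $E$ is missed by one of its members. In particular $c(\emptyset)=0$. Let $G_\mu$ be the multilinear function on $\Omega$ with
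$$G_\mu(\chi_E):=2\min\{j+1,c(E)\}.$$
Because of the truncation, $G_\mu$ depends continuously on $\mu$.

If $S$ has the largest weight, then $c_S=1$. Hence
$$G_\mu(x_S)\le G_\mu(x)\le G_\mu(x_S)+2\tag{4.3}$$
at the vertices of $\Omega$, and so on all of $\Omega$. Thus $\sigma_\ell(G_\mu)\le1$.

**Lemma 4.4** (i) *If a $j$-selector exists, then $K\le j$.*

(ii) *If $R:C(\Omega)\to\Sigma_k$ is continuous and $B:=\sup_\mu\|G_\mu-RG_\mu\|<j+1$, then a $j$-selector exists. In particular, one exists if $K<j+1$.*

*Proof* (i) Fix $\delta>0$. For $f\notin\Sigma_\ell$, let $\mu(f)\in\mathcal M$ have entries proportional to
$$\big((1+\delta)\sigma_\ell(f)-\omega_S(f)\big)_+.\tag{4.4}$$
Put $Rf:=P_{a(\mu(f))}f$, and put $Rf:=f$ on $\Sigma_\ell$. By (2.1) and Lemma 2.1, this map is continuous and satisfies (1.1) with the factor $j(1+\delta)$.

(ii) Put
$$a_i(\mu):=\min\Big\{1,\frac{N\operatorname{osc}_iRG_\mu}{j+1-B}\Big\}.$$
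This is continuous in $\mu$ and has at most $k$ nonzero entries. Let $E$ be the complement of $W(a(\mu))$. By (2.3),
$$G_\mu(\chi_E)-G_\mu(0)\le2B+(j+1-B)<2(j+1).$$
Hence $c(E)<j+1$. All costs are at least 1, and they are infinite outside $\operatorname{supp}\mu$. So there are $j$ sets in $\operatorname{supp}\mu$ whose intersection avoids $E$. □

Selectors are obstructed by the following objects. An *$(n,\ell,j)$-system* assigns to each $p\in\Delta_n$, continuously, a probability distribution $\mu(p)$ on the subsets of $\{1,\dots,n\}$ of size at most $\ell$. We require:

**Intersection Property** For each $p$, any $j$ sets from $\operatorname{supp}\mu(p)$ have a common element $i$ with $p_i>0$.

For example, choosing $\{i\}$ with probability $p_i$ gives an $(n,1,1)$-system.

**Theorem 4.5** *If a $(k+1,\ell,j)$-system exists, then $K\ge j+1$. Moreover, $K$ is an integer and $K\ge2$.*

*Proof* If $K<j+1$, there is a $j$-selector $a$. By the Intersection Property, the closed sets
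$$E_i:=\{p:a_i(\mu(p))=1\},\qquad i=1,\dots,k+1,$$
satisfy the hypothesis of the KKM Lemma. At a common point the selector has $k+1$ nonzero entries, which is impossible.

The example above now gives $K\ge2$. Also, $K$ is finite by Theorem 4.2. The two parts of Lemma 4.4, with $j=\lfloor K\rfloor$, give $K\le\lfloor K\rfloor$. □

A discretization term does not help. Suppose that continuous maps $R_L:C(\Omega)\to\Sigma_k$, $L=1,2,\dots$, satisfy
$$\|f-R_Lf\|\le B\epsilon+C|g|_{\mathrm{Lip}1}L^{-1}$$
for all $f,g,\epsilon$ as in Theorem 4.3, with $B$ and $C$ independent of $L$. Then $B\ge K$. Indeed, take $j=K-1$. By (4.3), the $G_\mu$ are within 1 of functions in $\Sigma_\ell$ with uniformly bounded Lipschitz constants. If $B<K$, Lemma 4.4 applies to $R_L$ for large $L$ and gives $K\le K-1$.

### 4.4 Comparison with the Mean Square Norm

In $L_2$, general functions are no harder than sums of univariate ones.

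**Theorem 4.6** *If $C(\Omega)$ is replaced by $L_2(\Omega)$ throughout the definition of $K$, the resulting constant is $\sqrt{(k+1)/(k+1-\ell)}$.*

*Proof* Now let $P_W$ be the orthogonal projection and $\omega_W$ its error. Lemma 2.1 remains valid. In terms of the ANOVA decomposition $f=\sum_Uf_U$,
$$\omega_W(f)^2=\sum_{U\not\subset W}\|f_U\|_2^2.$$
For $f\notin\Sigma_\ell$, take $\mu$ from (4.4) and put $a_i:=\min\{1,(q_i(\mu)-\theta)_+/\delta\}$. At most $k$ of these weights are nonzero. If $U\not\subset W(a)$, then $U\not\subset S$ with probability at least $1-\theta-\delta$. Hence
$$(1-\theta-\delta)\,\omega_{W(a)}(f)^2\le\sum_S\mu_S\,\omega_S(f)^2\le(1+\delta)^2\sigma_\ell(f)^2.$$
So the maps $f\mapsto P_af$, extended by the identity on $\Sigma_\ell$, approach the factor $(1-\theta)^{-1/2}$ as $\delta\to0$.

Conversely, let $\xi_i:=\sqrt3(2x_i-1)$ and $f_p:=\sum_i\sqrt{p_i}\,\xi_i$ for $p\in\Delta_n$. Then $\|f_p\|_2=1$ and $\sigma_\ell(f_p)^2\le1-\theta$. A smaller factor would give $\|f_p-Rf_p\|_2\le c<1$ for all $p$. Then $\langle Rf_p,\xi_i\rangle\ge(1-c)/n$ for some $i$ with $p_i>0$. By the KKM Lemma, some $Rf_p$ would depend on $n=k+1$ variables. □

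## 5 Constructing Intersecting Systems

In the four statements that follow, $n$ and $\ell$ are free parameters. An $(n,\ell,j)$-system remains a system if $\ell$ is increased. We may also decrease $n$, by restricting $p$ to a face of $\Delta_n$ and deleting the other indices from all sets.

To combine systems, we must apply them to nonnegative vectors $y$ whose sum $|y|$ may be small. Given a cutoff $\eta>0$, *drawing a set at $y$* means the following. With probability $\min\{1,|y|/\eta\}$ we draw from $\mu(y/|y|)$, and otherwise we take $\emptyset$. The resulting law is continuous in $y$, also at $y=0$. It equals $\mu(y/|y|)$ when $|y|\ge\eta$.

Our main construction follows Pascal's triangle.

**Lemma 5.1** *For $1\le j\le m$, there is a $\big(\binom mj,\binom{m-1}{j-1},j\big)$-system.*

*Proof* The case $j=1$ is the example in Sect. 4.3, and the case $j=m$ is trivial. Let $1<j<m$. Split the indices into sets $A$ and $B$ of sizes $\binom{m-1}{j-1}$ and $\binom{m-1}{j}$. By induction on $m$:

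- $A$ carries a system with parameter $j-1$ and sets of size at most $\binom{m-2}{j-2}$;
- $B$ carries a system with parameter $j$ and sets of size at most $\binom{m-2}{j-1}$.

Write $p=(p_A,p_B)$. Let $\psi$ be 0 for $|p_A|\le1/3$, be 1 for $|p_A|\ge2/3$, and be linear in $|p_A|$ in between. With probability $\psi$, we take the set $A$. Otherwise we take $S_A\cup S_B$, where $S_A$ and $S_B$ are drawn independently at $p_A$ and $p_B$ with cutoff $1/3$. This law is continuous in $p$. Sets of both kinds have at most $\binom{m-1}{j-1}$ elements.

Consider $j$ possible outcomes. If all are of the second kind, then $|p_B|>1/3$, so their parts $S_B$ have a common element in $\operatorname{supp}p_B$. Otherwise $|p_A|>1/3$, and at most $j-1$ outcomes are of the second kind. Some element of $\operatorname{supp}p_A$ lies in all their parts $S_A$. It also lies in the remaining outcomes, which equal $A$. □

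**Corollary 5.2** *Let $n>\ell\ge1$. If $j\ge2$ and $6(n-1)\le\ell^{j/(j-1)}$, then an $(n,\ell,j)$-system exists. Consequently, there is always an $(n,\ell,j)$-system with*
$$j+1\ge\frac{\ln(6n)}{\ln(6n/\ell)}.\tag{5.1}$$

*Proof* Let $m\ge j$ be the largest integer with $\binom{m-1}{j-1}\le\ell$. Since $(j-1)!\ge(j/e)^{j-1}$,
$$\ell<\binom m{j-1}\le\Big(\frac{em}{j}\Big)^{j-1}.$$
Therefore
$$\binom mj=\binom m{j-1}\frac{m-j+1}j>\ell\Big(\frac{\ell^{1/(j-1)}}e-1\Big)\ge\Big(\frac6e-1\Big)(n-1)>n-1,$$
and Lemma 5.1 gives the system. For (5.1), take $j=1+\lfloor\ln\ell/\ln(6n/\ell)\rfloor$, using singletons if $j=1$. □

The next lemma serves the range where $n/\ell$ is close to 1.

**Lemma 5.3** *Suppose that an $(n_0,n_0-d,j)$-system exists, and let $n\ge bn_0$ with $b$ a positive integer. Then an $(n,\,n-d,\,b(j+1)-1)$-system exists.*

*Proof* First let $n=bn_0$. Split the indices into $b$ blocks of size $n_0$, and write $p=(p^1,\dots,p^b)$. Put $\eta:=1/(2b)$ and $\lambda:=\min_r|p^r|$. Choose a block $r$ with probability proportional to $(\lambda+\eta-|p^r|)_+$. In this block draw a set at $p^r$ with cutoff $\eta$, and add all the other blocks to it.

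If $\lambda<\eta$, a block with $|p^r|\ge1/b$ is never chosen, so it is contained in every outcome.

If $\lambda\ge\eta$, consider $b(j+1)-1$ outcomes. Some block $r$ was chosen for at most $j$ of them. Some element of $\operatorname{supp}p^r$ lies in all of these, and the other outcomes contain the whole block.

If $n>bn_0$, draw a set on the first $bn_0$ indices with cutoff 1 and add all the remaining indices. □

For the sharp asymptotic constant we need a random construction. A simplicial complex is *$r$-conic* if each subcomplex with at most $r$ vertices lies in the closed star of a vertex. Barmak proved that, for $r\ge2$, an $r$-conic complex is $(\lfloor r/2\rfloor-1)$-connected [8, Theorem 6.4].

**Lemma 5.4** *Fix $0<\beta<\alpha<1$. For all sufficiently large $n$, there is an $(n,\lfloor\alpha n\rfloor,j)$-system with $j=\lceil\ln n/\ln(1/\beta)\rceil$.*

*Proof* Put
$$\eta:=(\alpha-\beta)/4,\qquad t:=\lfloor\eta n\rfloor,\qquad\tau_i:=t(\beta+\eta)^i.$$
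Then $\tau_j\ge n^c$ for some $c>0$ and all large $n$.

For $U\subset\{1,\dots,n\}$ with $\#U>t$, we define a complex $X_U$. Its simplices are the families of subsets of $U$, each of size at most $(\beta+3\eta)n$, in which any $i$ distinct members have at least $\tau_i$ common elements, for $1\le i\le j$. Note that $X_U\subset X_{U'}$ if $U\subset U'$. We identify the points of $X_U$ with the probability distributions supported on its simplices.

We claim that $X_U$ is $2n$-conic. Given a subcomplex with at most $2n$ vertices, list $U$ and all intersections of at most $j-1$ vertices of one of its simplices. The list has at most $(2n)^j$ sets $E$, each of size at least $\tau_j$.

Form $S\subset U$ by keeping each element independently with probability $\beta+2\eta$. By Hoeffding's inequality, the conditions
$$\#S\le(\beta+3\eta)n,\qquad\#(S\cap E)\ge(\beta+\eta)\#E\quad\text{for all listed }E$$
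fail with probability at most
$$e^{-2\eta^2n}+(2n)^je^{-2\eta^2\tau_j}.$$
This is less than 1 for large $n$. A set $S$ satisfying the conditions can be added to every simplex of the subcomplex, which proves the claim. Hence every $X_U$ is $(n-1)$-connected.

Let $p_*$ denote the $(t+1)$-st largest coordinate of $p$. Triangulate the compact polyhedron
$$Y:=\{p\in\Delta_n:p_*\ge1/(2n)\}.$$
For a simplex $F$ of the triangulation, let $U(F)$ be the union of the supports of its vertices. It has more than $t$ elements, and it equals $\operatorname{supp}p$ for $p$ in the relative interior of $F$.

By the connectivity just proved, induction over skeleta gives a continuous map $\nu$ on $Y$ with $\nu(F)\subset X_{U(F)}$ for every $F$. Thus $\nu$ has the Intersection Property on $Y$. The distributions on sets of size at most $(\beta+3\eta)n$ form a compact convex set. So $\nu$ extends continuously to $\Delta_n$ with values in this set.

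Finally, draw $S$ from $\nu(p)$, and independently draw $s$ uniformly from $(0,1/(2n))$. Take the set
$$S\cup\{i:p_i>p_*+s\}.$$
Its law is continuous in $p$, and its size is at most $(\beta+3\eta)n+t\le\alpha n$. On $Y$ the Intersection Property is inherited from $\nu$. Outside $Y$, every outcome contains each index at which $p$ is largest, since $\max_ip_i\ge1/n$. □

We return to $n=k+1$ and $d=n-\ell$, so that $\Psi=\ln(d+1)/\ln(n/\ell)$.

**Theorem 5.5** *Let $1\le\ell\le k<N$.*

(i) *Let $j\ge2$ be an integer. If $k+1>\ell^{j/(j-1)}$, then $K\le j$. If $6k\le\ell^{j/(j-1)}$, then $K\ge j+1$.*

(ii) *If $k\ge\ell^2$, then $K=2$. If $k<\ell(\ell+1)/2$, then $K\ge3$.*

(iii) *We have $\Psi/10\le K\le5\Psi$.*

(iv) *We have $K/\Psi\to1$ as $\min\{d,\Psi\}\to\infty$, uniformly in $N$.*

*All the upper bounds hold for $M+1$ in place of $K$, and so apply to the methods of Theorems 4.2 and 4.3.*

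*Proof* If $n>\ell^{j/(j-1)}$, then $\ell\theta^{j-1}<1$, so $M\le j-1$. Now (i) follows from Theorems 4.2 and 4.5 and Corollary 5.2. For (ii), use (i), the bound $K\ge2$, and Lemma 5.1 with $j=2$ and $m=\ell+1$.

After $\lceil\ln d/\ln(n/\ell)\rceil$ steps, the iteration defining $M$ has reached a value at most $\ell/d$. Each further step lowers a positive value by at least 1. Since $\ell/d\le1/\ln(n/\ell)$,
$$K\le M+1\le\Psi\Big(1+\frac1{\ln(d+1)}\Big)+2.$$
As $\Psi\ge1$, this gives the upper bounds in (iii) and (iv).

If $n\ge2\ell$, then $\ln(6n/\ell)\le4\ln(n/\ell)$, and (5.1) gives $K\ge\Psi/4$. If $n<2\ell$, then $n>2d$. We apply (5.1) to the pair $(2d,d)$, and then Lemma 5.3 with $b=\lfloor n/(2d)\rfloor\ge n/(4d)$. Since $\ln(n/\ell)\ge d/n$,
$$K\ge\frac n{4d}\cdot\frac{\ln(12d)}{\ln12}\ge\frac\Psi{10}.$$
This completes (iii).

For the lower bound in (iv), we may pass to a sequence along which $\theta\to\theta_0\in[0,1]$.

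*Case 1: $\theta_0=0$.* Here $\ln(6n/\ell)\sim\ln(n/\ell)$, so (5.1) suffices.

*Case 2: $0<\theta_0<1$.* Here $\Psi\sim\ln n/\ln(1/\theta_0)$. We apply Lemma 5.4 with $\beta<\alpha<\theta_0$ and then let $\beta\to\theta_0$.

*Case 3: $\theta_0=1$.* Here $n/d\to\infty$ and $\Psi\sim(n/d)\ln d$. Fix an integer $Q\ge3$, and apply Lemma 5.4 with $\alpha=1-1/Q$ and $\beta=1-1/(Q-1)$. For large $d$, it gives a $(Qd,Qd-d,j)$-system with $j\ge(Q-2)\ln d$. By Lemma 5.3,
$$K\ge\Big\lfloor\frac n{Qd}\Big\rfloor(Q-2)\ln d.$$
Hence $\liminf K/\Psi\ge1-2/Q$, and $Q$ is arbitrary. □

To deduce (1.3), let $j=\lceil\gamma/(\gamma-1)\rceil$. Then $\gamma\ge j/(j-1)$, so $K\le j$. If $j=2$, equality follows from $K\ge2$. If $j\ge3$, then $\gamma<(j-1)/(j-2)$, and (i) with $j-1$ in place of $j$ gives $K\ge j$ for large $\ell$.

We have not determined the exact values of $k$ at which $K$ drops. For the last drop, to $K=2$, and for $N>\ell^2$, the value lies between $\ell(\ell+1)/2$ and $\ell^2$.
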